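# Asymptotically valid inference from model selection diagnostics in longitudinal data analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**

Model selection diagnostics rerun a selection procedure on resampled data, and a model that is chosen often is then treated as if it had been fixed in advance. We study what such a check can guarantee. The subjects are independent and identically distributed and are resampled whole, and the selection rule is arbitrary. The candidate models may all be misspecified and are unrestricted in number, but they have bounded dimension and satisfy uniform regularity conditions. We prove that, for models whose selection frequency exceeds a fixed positive level, the problem reduces in large samples to a one-dimensional Gaussian selection problem that can be read from the resamples already drawn. This gives intervals for best-fitting parameters with asymptotically exact coverage conditional on passing the diagnostic, for a soft cutoff or for a hard cutoff without limiting ties. It also gives a standard error multiplier that depends on the data only through the frequency. The probability that a model wins 97.5% of half-samples and its uncorrected 95% interval misses is asymptotically at most 5%. No such guarantee holds for the parametric bootstrap from the selected model.

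**Keywords:** Bootstrap instability; Longitudinal data; Model selection diagnostics; Post-selection inference; Stability selection; Stein's method

## 1 Introduction

In a longitudinal study each subject contributes a series of correlated measurements, and the analyst must choose models for both the mean and the within-subject covariance. The choice is usually made in stages, using screening, transformations and information criteria. It can be rerun on a computer but can seldom be described by a formula. Standard errors are then reported as if the final model had been fixed beforehand.

One response, going back to Breiman (1996) and Yuan and Yang (2005), is to measure how unstable the selection is. Liu and Yang (2012) develop this idea for longitudinal data. Their bootstrap instability in selection (BIS) is the fraction of bootstrap samples on which the selected model is not chosen again. They recommend using the selected model for inference when BIS is at most 0.5. The recommendation rests on numerical experience and leaves open the question behind it: if a model passes the diagnostic, what can be said about its confidence intervals? The diagnostic is computed from the same data as the estimate, so passing it is itself a selection event.

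Selection frequencies have been studied for other purposes. Efron and Tibshirani (1998) and Terada and Shimodaira (2017) turn them into approximate tests of whether a normal mean lies in a given region. Meinshausen and Bühlmann (2010) and Shah and Samworth (2013) bound the number of noise variables, or of rarely selected variables, that reach a high frequency. Soloff *et al.* (2024) and Adrian *et al.* (2024) show that resampling makes an arbitrary algorithm stable under deletion of an observation. These results do not concern intervals for the parameters of the chosen model.

Such intervals have been approached from several directions. Simultaneous methods (Berk *et al.*, 2013; Bachoc *et al.*, 2020) allow any rule, at a cost that grows with the family of candidates. Data splitting (Rinaldo *et al.*, 2019) allows any rule but estimates from only part of the sample. Zrnic and Jordan (2023) and Banerjee (2026) need a bound on the dependence between the selection and the data.

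Conditional methods (Fithian *et al.*, 2014; Lee *et al.*, 2016; Tian and Taylor, 2018) use a description of the selection event, and their Gaussian pivots can fail for non-Gaussian data in high dimensions (Tibshirani *et al.*, 2018). The closest works are Markovic *et al.* (2019) and Liu *et al.* (2022), who learn a selection probability by rerunning the rule and use it to reweight a normal density. They assume that selection acts through a specified summary statistic that is approximately Gaussian. Gunsilius *et al.* (2026), who also correct p-values by rerunning the selector, point out that this assumption is unrealistic for automated analyses.

This paper has two aims. The first is to show that, when a model is accepted because of its resampling frequency, the Gaussian selection model follows without any assumption on the rule or on the number of candidates (Theorem 1). We need i.i.d. subjects, uniformly regular models of bounded dimension, and a frequency above a fixed positive level. Asymptotically exact conditional intervals follow, provided the cutoff is soft or frequencies do not pile up at it (Theorem 2).

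The second aim is to calibrate the frequency itself under the same conditions. We find a standard error multiplier for each frequency, and a frequency above which no correction is needed (Theorem 3). The multiplier is optimal up to a vanishing additive term when the error level or the frequency tends to zero, with the frequency bounded away from one (Theorem 4). To our knowledge, no earlier result gives these conclusions for unrestricted rules and non-Gaussian data.

Section 2 describes the problem and Section 3 the proposed diagnostics. The main results are in Section 4, and two limitations are established in Section 5. Section 6 concludes. Proofs are in the appendix.

## 2 Problem setup

Let $D_i=(Y_i,X_i)$, $i=1,\dots,m$, be i.i.d. subjects. Here $Y_i$ holds the $n_i$ responses of subject $i$, and $X_i$ holds the predictors and measurement times. The numbers $n_i$ may be random, and the dependence within a subject is unspecified.

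A finite or countable list of candidates, indexed by $k$, is fixed before the data are seen. Candidate $k$ has a criterion $\ell_k(D,\theta)$, $\theta\in\Theta_k$. The main example is a working Gaussian log-likelihood with $\theta=(\beta,\gamma)$, a subset $X_i^{(k)}$ of the predictors, and a covariance structure $\Sigma_{ki}(\gamma)=\Sigma_k(X_i,\gamma)$:

$$
\ell_k(D_i,\theta)=-\tfrac12\log\det\Sigma_{ki}(\gamma)-\tfrac12(Y_i-X_i^{(k)}\beta)^T\Sigma_{ki}(\gamma)^{-1}(Y_i-X_i^{(k)}\beta). \tag{1}
$$

No candidate is assumed correct. Let $\theta_k$ maximize the expected criterion and let $\hat\theta_k$ maximize its sample average. The quantity of interest is $Q_k=b_k^T\theta_k$ for a given unit vector $b_k$, and $\hat Q_k=b_k^T\hat\theta_k$. As in Berk *et al.* (2013), the target may depend on the model. It does not when, for example, it is a regression contrast in a correct mean model and only the working covariance is selected.

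Dots denote derivatives in $\theta$. Put $\hat H_k=-m^{-1}\sum_i\ddot\ell_k(D_i,\hat\theta_k)$, and let $\hat\psi_k\in\mathbb R^m$ have entries $\hat\psi_{ki}=b_k^T\hat H_k^{-1}\dot\ell_k(D_i,\hat\theta_k)$. The sandwich standard error, the standardized influence values and the standardized error are

$$
\mathrm{se}_k=|\hat\psi_k|/m,\qquad \hat a_k=\hat\psi_k/|\hat\psi_k|,\qquad T_k=(\hat Q_k-Q_k)/\mathrm{se}_k ,
$$

where $|\cdot|$ is the Euclidean norm. If these are undefined, take $\mathrm{se}_k=1$ and any fixed unit vector for $\hat a_k$.

A *selection rule* is any measurable, possibly randomized, map from a data set to a set of at most $r$ candidates. Choosing one model corresponds to $r=1$, and larger $r$ covers variable screening. We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $z_{\alpha/2}=\Phi^{-1}(1-\alpha/2)$ for $0<\alpha<1$.

## 3 Model selection diagnostics through selection curves

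### 3.1 Resampling of subjects

A resample gives subject $i$ a weight $w_i\ge0$, drawn independently of the data. Let $\xi_i=1\{w_i>0\}$ and $\kappa_m=P(\xi_i=1)$. Suppose that $\kappa_m\to\kappa\in(0,1)$, and put

$$
\lambda=\sqrt{\kappa/(1-\kappa)}.
$$

Half-sampling has $\lambda=1$. The ordinary bootstrap of subjects has $\kappa=1-e^{-1}$ and $\lambda=\sqrt{e-1}$.

On a resample the rule sees the weights and the subjects with $\xi_i=1$, and nothing about the other subjects. In particular, all tuning and screening must be repeated.

### 3.2 The selection curve

Step 1. Draw $B$ independent resamples, with inclusion indicators $\xi_{il}$, and run the rule on each. Let $R_{kl}=1$ if candidate $k$ is chosen on resample $l$, and $R_{kl}=0$ otherwise.

Step 2. Compute the frequencies $\hat s_k=B^{-1}\sum_lR_{kl}$. If $\hat k$ is selected on the original data, then $1-\hat s_{\hat k}$ is the subject-resampling version of BIS.

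Step 3. For each candidate of interest, fit it to all the data and compute

$$
\hat V_{kl}=\sum_{i=1}^m\hat a_{ki}\,\frac{\xi_{il}-\kappa_m}{1-\kappa_m},\qquad
\hat S_k(h)=\frac{\sum_lR_{kl}\exp(h\hat V_{kl})}{\sum_l\exp(h\hat V_{kl})},\quad h\in\mathbb R. \tag{2}
$$

We call $\hat S_k$ the *selection curve*. It is an exponential tilt of the resampling distribution, in the spirit of Efron (1981), and needs no further runs of the rule. Note that $\hat S_k(0)=\hat s_k$. Theorem 1 justifies reading $\hat S_k(h)$ as the frequency that would have been seen had $\hat Q_k$ been larger by $h$ standard errors.

### 3.3 An interval based on the curve

Suppose that candidate $k$ is reported with probability $\omega(\hat s_k)$. A *soft cutoff* is a continuous function $\omega:[0,1]\to[0,1]$ that vanishes near zero. A *hard cutoff* is $\omega(s)=1\{s>s_0\}$ with $0<s_0<1$. Define

$$
\Pi(t,S)=\frac{\int_{-\infty}^0\omega\{S(h)\}\phi(t+h)\,dh}{\int_{-\infty}^{\infty}\omega\{S(h)\}\phi(t+h)\,dh},
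\qquad
I_k=\Big\{q:\ \frac\alpha2\le\Pi\Big(\frac{\hat Q_k-q}{\mathrm{se}_k},\hat S_k\Big)\le1-\frac\alpha2\Big\}. \tag{3}
$$

This has the weighted-normal form familiar from conditional inference. If $\omega\{S(0)\}>0$, then $\Pi(t,S)$ increases from 0 to 1 in $t$, by the monotone likelihood ratio property. Hence $I_k$ is a bounded interval.

### 3.4 An interval based on the frequency alone

For $c\ge0$ and $0<s\le1$, with $\Phi^{-1}(1)=\infty$, let

$$
J(c,s)=\int_0^\infty\Phi\{\Phi^{-1}(s)-\lambda|x-c|\}\,\phi(x)\,dx .
$$

Define the multiplier $c_\alpha(s)$ as the solution of

$$
\Phi(-c)=\alpha J(c,s). \tag{4}
$$

The appendix shows that the solution exists and is unique. The interval is $\hat Q_k\pm c_\alpha(\hat s_k)\,\mathrm{se}_k$. Since $J(c,1)=1/2$, we have $c_\alpha(1)=z_{\alpha/2}$. For half-sampling and $\alpha=0.05$, the multiplier is about 2.3 at $s=0.9$ and about 3.3 at $s=0.5$.

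## 4 Theoretical results

### 4.1 A limit theorem for arbitrary selection rules

We let $m\to\infty$ and $B\to\infty$ at any relative rate. The distribution of a subject, the list of candidates and the rule may all change with $m$. Only $r$, $\kappa$ and the constant $A$ below are fixed. The coverage statements are therefore uniform over all problems that satisfy the following conditions.

**Condition 1:** *The indicators $\xi_1,\dots,\xi_m$ are exchangeable, $\kappa_m\to\kappa\in(0,1)$, and*
$$E\exp\Big\{\sum_ix_i(\xi_i-\kappa_m)\Big\}\le\exp(A|x|^2)\quad\text{for all }x\in\mathbb R^m.$$

This holds for independent inclusions, subsampling without replacement and the ordinary bootstrap. In each case the indicators are negatively associated (Joag-Dev and Proschan, 1983). So when all $x_i$ have the same sign, the expectation is at most its value under independence. Hoeffding's lemma and the Cauchy–Schwarz inequality then give the bound with $A=1/4$.

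**Condition 2:** *There is a function $G$ with $EG(D)^4\le A$ such that the following hold for every $k$.*

*(a) The set $\Theta_k$ is compact and convex, has dimension and diameter at most $A$, and contains the ball of radius $1/A$ about $\theta_k$.*

*(b) The function $\ell_k(D,\cdot)$ has continuous derivatives of orders one to three, bounded in norm by $G(D)$.*

*(c) $E\{\ell_k(D,\theta_k)-\ell_k(D,\theta)\}\ge|\theta-\theta_k|^2/A$ on $\Theta_k$.*

*(d) With $H_k=-E\ddot\ell_k(D,\theta_k)$ and $\psi_k(D)=b_k^TH_k^{-1}\dot\ell_k(D,\theta_k)$, the variance $\sigma_k^2=E\psi_k(D)^2$ is at least $1/A$.*

These are standard conditions for a single misspecified model, imposed with common constants. For (1), suppose that the $n_i$, the predictors and the parameter sets are bounded, that $E|Y_i|^8$ is bounded, and that the working covariances have three bounded derivatives and eigenvalues in a fixed compact subset of $(0,\infty)$. Then (b) holds with $G=C(1+|Y_i|^2)$, however many predictors are available. There is no entropy condition, so a uniform law of large numbers over the candidates may fail.

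Let $\mathcal F$ be the set of measurable $f:\mathbb R\to[0,1]$ that are not zero almost everywhere, with the weak* topology of $L^\infty$. Let $Z$ and $Z'$ be independent standard normal variables, and put

$$
S_f(x)=Ef(x+Z'/\lambda).
$$

This is the selection frequency in a simple experiment: observe $x$, add Gaussian noise, and select with probability $f$ of the result. Give $C(\mathbb R)$ the topology of locally uniform convergence.

**Theorem 1** *Assume Conditions 1 and 2. Every subsequence has a further subsequence along which the following holds. There is a $\sigma$-finite measure $\Lambda$ on $\mathcal F$, with $\int ES_f(Z)\,\Lambda(df)\le r$, such that*

$$
\sum_kEF(T_k,\hat S_k)\ \longrightarrow\ \int EF\{Z,S_f(Z+\cdot)\}\,\Lambda(df) \tag{5}
$$

*for every bounded continuous $F$ on $\mathbb R\times C(\mathbb R)$ that, for some $\epsilon>0$, satisfies $F(t,S)=0$ whenever $S(0)\le\epsilon$.*

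The essential point is that $Z$ is standard normal *and independent of $f$*. The data distribution, the rule and the competing models affect only $\Lambda$. Any error bound that holds for each fixed $f$ in the one-dimensional experiment can then be integrated over $\Lambda$. The curve generally remains random in the limit, and no sampling distribution is estimated consistently, so there is no conflict with Leeb and Pötscher (2006).

The reason for the independence is a cancellation. Leaving out a subject changes the estimate, and it also changes which resamples are available. With the tilt in (2), these two effects on the recentred curve $\hat S_k(\cdot-T_k)$ cancel to first order when summed against the influence values. No smoothness of the rule is needed.

### 4.2 Coverage conditional on passing the diagnostic

**Theorem 2** *Assume Conditions 1 and 2. Let $\omega$ be a soft cutoff, or a hard cutoff at a point $s_0$ for which*

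$$
\lim_{\epsilon\downarrow0}\ \limsup_{m\to\infty}\ \sum_kP(|\hat s_k-s_0|<\epsilon)=0. \tag{6}
$$

*Then*

$$
\sum_kP(k\text{ is reported},\ Q_k\notin I_k)-\alpha\sum_kP(k\text{ is reported})\longrightarrow0 .
$$

*The same holds with the sums restricted to any nonrandom subfamily of candidates. In particular, suppose that $r=1$, that $\omega=0$ on $[0,1/2]$, and that the probability of reporting a model is bounded away from zero. Then the coverage of the reported interval, conditional on a model being reported, tends to $1-\alpha$.*

Thus a cutoff at one half can be followed by asymptotically exact inference that uses all the subjects. For $r>1$, the theorem gives inference after stability selection with an arbitrary base rule. Condition (6) excludes frequencies that pile up at the cutoff, and a steep soft cutoff avoids the need for it.

The conditioning is on the frequency criterion, and not on the outcome of the rule on the full data. Suppose one further requires the reported model to be the one selected on the full data. The probability of reporting and missing can only decrease, so for $r=1$ it is at most $\alpha+o(1)$.

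### 4.3 Coverage based on the frequency alone

**Theorem 3** *Assume Conditions 1 and 2.*

*(a) For every fixed $s_0>0$,*

$$
\limsup_{m\to\infty}\ \sum_kP\{\hat s_k\ge s_0,\ |T_k|\ge c_\alpha(\hat s_k)\}\le r\alpha .
$$

*(b) If $r=1$, then*

$$
\limsup_{m\to\infty}\ P\{\text{for some }k,\ \hat s_k\ge\Phi(\lambda z_{\alpha/2})\text{ and }|T_k|\ge z_{\alpha/2}\}\le\alpha .
$$

Both parts are simultaneous in $k$, so they apply to the model selected on the full data. Neither needs (6). For $r=1$, part (a) gives unconditional coverage of at least $1-\alpha-o(1)$ if the interval is taken to be the whole line when $\hat s_{\hat k}<s_0$.

Part (b) gives an instability level below which the ordinary sandwich interval may be reported unchanged. For $\alpha=0.05$, an instability of at most 0.025 suffices under half-sampling, and at most 0.005 under the bootstrap. The bound concerns the joint event of passing and missing. The choice among the procedures of Theorems 2, 3(a) and 3(b) should be made before seeing the data.

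## 5 Two limitations of instability measures

### 5.1 The multiplier is nearly the smallest possible

**Theorem 4** *Fix a resampling scheme satisfying Condition 1, and fix $s_1\in(0,1)$ and $\delta>0$. There is $\epsilon_0>0$ with the following property. If $0<\alpha\le1/2$, $0<s\le s_1$ and $\alpha s\le\epsilon_0$, then there is a Gaussian problem with finitely many candidates and $r=1$, satisfying Condition 2 for some $A$, in which the model $\hat k$ selected on the full data satisfies*

$$
\liminf_{m\to\infty}P\{\hat s_{\hat k}>s,\ |T_{\hat k}|>c_\alpha(s)-\delta\}>\alpha .
$$

In this range, any nonincreasing multiplier that is valid for all rules is therefore at least $c_\alpha(s)-\delta$ at $s$.

### 5.2 The parametric bootstrap cannot be calibrated in this way

Liu and Yang (2012) compute BIS from samples generated by the fitted selected model. Those samples treat the noise that caused the selection as signal, and this can make a spurious model look stable.

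**Proposition 1** *For every $\epsilon>0$ and $c<\infty$ there is a balanced Gaussian problem, with known covariance and finitely many linear candidates satisfying Condition 2, in which AIC selection and the parametric BIS satisfy*

$$
P(\mathrm{BIS}<\epsilon,\ |T_{\hat k}|>c)>1-\epsilon\quad\text{for all large }m .
$$

Hence no positive cutoff on the parametric BIS, combined with a fixed finite multiplier, gives the guarantee of Theorem 3. Subject resampling gives that guarantee in the same problem.

## 6 Concluding remarks

Model selection diagnostics were proposed as an informal check on whether a selected model can be trusted. When whole subjects are resampled, the same computation supports formal inference, with no analysis of the selection rule and no adjustment for the number of candidates.

Several restrictions remain. The results are asymptotic, we give no rate for the coverage error, and we have not studied finite-sample accuracy by simulation. The candidates have bounded dimension and a common envelope, and parameters on the boundary are excluded. Coverage refers to the best-fitting parameter of the reported model, so bias relative to a different estimand is not addressed. Finally, nothing is claimed when all frequencies tend to zero. That is the situation in which Liu and Yang (2012) turn to model combining.

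## Appendix: Proofs of the theorems

Constants $C$ do not depend on $m$ or $k$. We write $E^*$ and $P^*$ for expectation and probability over one resample and the rule's randomization, given the data. A bar denotes an average over subjects. Let $R_k$ indicate that $k$ is chosen on the resample, and put

$$
s_k=E^*R_k,\qquad \mathcal A_\epsilon=\{k:s_k\ge\epsilon\}.
$$

Since $\sum_ks_k\le r$, the set $\mathcal A_\epsilon$ has at most $r/\epsilon$ elements.

Condition 2 gives $E\dot\ell_k(D,\theta_k)=0$ and $H_k\ge(2/A)I$. So $g_k=\psi_k/\sigma_k$ has mean zero and variance one, and $|g_k|\le CG$. Put $\lambda_m^2=\kappa_m/(1-\kappa_m)$ and

$$
a_{ki}=\frac{g_k(D_i)}{\sqrt m},\quad \zeta_i=\frac{\xi_i-\kappa_m}{1-\kappa_m},\quad
Z_k=\sum_ia_{ki},\quad Z_k^*=\sum_i\frac{a_{ki}\xi_i}{\kappa_m},\quad V_k=\sum_ia_{ki}\zeta_i .
$$

Then $V_k=\lambda_m^2(Z_k^*-Z_k)$. Both $R_k$ and $Z_k^*$ involve only the included subjects.

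Condition 1 implies $E(\sum_ix_i\zeta_i)^2\le C|x|^2$. By duality, and because $1-\zeta_i=(1-\xi_i)/(1-\kappa_m)$, every square-integrable $U$ satisfies

$$
\sum_i\{E^*(U\zeta_i)\}^2\le CE^*U^2,\qquad E^*(U\mid\xi_i=0)=E^*\{U(1-\zeta_i)\}. \tag{7}
$$

The identity underlies the jackknife-after-bootstrap (Efron, 1992), and inequalities of the first type underlie the results of Soloff *et al.* (2024).

The first lemma replaces a uniform law of large numbers.

**Lemma 1.** If functions $p_k$ satisfy $|p_k|\le U$ for all $k$, then

$$
\sum_kE\{s_k^2(\bar p_k-Ep_k)^2\}\le CEU^2/m .
$$

In particular, $E\max_{k\in\mathcal A_\epsilon}(\bar p_k-Ep_k)^2\le CEU^2/(m\epsilon^2)$.

*Proof.* Fix $k$ and let $x_i=\{p_k(D_i)-Ep_k\}/m$. Then

$$
s_k\sum_ix_i=E^*\Big\{R_k\sum_ix_i(1-\zeta_i)\Big\}+E^*\Big(R_k\sum_ix_i\zeta_i\Big).
$$

The sum in the first term involves only excluded subjects. Given the weights, the rule's randomization and the included subjects, these are still i.i.d. By Jensen's inequality, the first term has second moment at most $ER_k\cdot EU^2/\{m(1-\kappa_m)^2\}$. By the Cauchy–Schwarz inequality, the square of the second term is at most $Cs_k|x|^2\le Cs_k(\overline{U^2}+EU^2)/m$. Now sum over $k$ and use $\sum_kR_k\le r$. □

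Taking $p_k=g_k$ and $p_k=g_k^2$, and using $E\max_iG(D_i)\le(mA)^{1/4}$, we obtain

$$
\sum_kE(s_k^2Z_k^2)\le C,\qquad E\max_{k\in\mathcal A_\epsilon}\big||a_k|^2-1\big|\le\frac{C}{\epsilon\sqrt m},\qquad E\sup_{k,i}|a_{ki}|\le Cm^{-1/4}. \tag{8}
$$

**Lemma 2.** If nonrandom vectors $a\in\mathbb R^m$ satisfy $|a|\to1$, $\max_i|a_i|\to0$ and $\sum_ia_i=O(1)$, then $\sum_ia_i\zeta_i$ converges in law to $N(0,\lambda^2)$.

*Proof.* We use the coupling of Hájek (1960). Take, independently, $N$ distributed as $\sum_i\xi_i$, a binomial $(m,\kappa_m)$ variable $N'$, and a uniformly random ordering of the subjects. Let $\xi$ indicate the first $N$ subjects and $\xi'$ the first $N'$. By exchangeability $\xi$ has the correct law, and the $\xi_i'$ are independent.

Given $n=|N-N'|$, the difference $\sum_ia_i(\xi_i-\xi_i')$ is, up to sign, the total of a simple random sample of size $n$. Its second moment is at most $(n/m)\{|a|^2+(\sum_ia_i)^2\}$. Condition 1 gives $En=O(\sqrt m)$, so the difference tends to zero in probability. Lindeberg's theorem applied to $\xi'$ finishes the proof. □

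Lemma 2 holds for every such sequence of vectors. Together with (8), it shows that for bounded continuous $\chi$,

$$
\max_{k\in\mathcal A_\epsilon}|E^*\chi(V_k)-E\chi(\lambda Z')|\to0\quad\text{in probability}. \tag{9}
$$

The exponential bound in Condition 1 extends (9) to $\chi(v)=e^{hv}$.

**Lemma 3.** For every $\epsilon>0$, $\max_{k\in\mathcal A_\epsilon}(|T_k-Z_k|+|\hat a_k-a_k|)\to0$ in probability.

*Proof.* All stochastic orders below are uniform over $\mathcal A_\epsilon$. The differences $\ell_k(\cdot,\theta)-\ell_k(\cdot,\theta_k)$ are bounded by $AG$ and are $G$-Lipschitz in $\theta$. Each $\Theta_k$ has a $\delta$-net whose size depends only on $\delta$ and $A$. Apply Lemma 1 to the $j$-th net point of every candidate, for each $j$. It follows that the sample averages of the differences are within $o_P(1)+\delta(\bar G+EG)$ of their expectations, uniformly in $\theta$. Since $\delta$ is arbitrary, Condition 2(c) gives $\hat\theta_k-\theta_k=o_P(1)$. In particular, $\hat\theta_k$ is an interior point with probability tending to one.

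Next apply Lemma 1 to the entries of $\dot\ell_k$ and $\ddot\ell_k$ at $\theta_k$. The average score is $O_P(m^{-1/2})$. By the bound on third derivatives, the average Hessian is $-H_k+o_P(1)$ along the segment from $\theta_k$ to $\hat\theta_k$. Expanding the score equation gives

$$
\sqrt m(\hat Q_k-Q_k)=\sigma_kZ_k+o_P(1).
$$

The same bounds give $|\hat\psi_{ki}-\psi_k(D_i)|\le o_P(1)G(D_i)$, uniformly in $i$. So $\hat\psi_k/(\sigma_k\sqrt m)$ is within $o_P(1)$ of $a_k$. By (8), $|a_k|=1+o_P(1)$ and $Z_k=O_P(1)$. Both claims follow. □

The next lemma is the central step. It is a leave-one-out argument in the manner of Stein (1972).

**Lemma 4.** Let $\eta:\mathbb R\to\mathbb R$ and $\chi:\mathbb R\to\mathbb R^j$ be smooth with compact support, and let $\Gamma:\mathbb R^j\to\mathbb R$ be smooth and vanish near the origin. Put

$$
M_k=E^*\big[R_k\,\chi(Z_k^*)\exp\{\lambda_m^2(Z_k^*-Z_k)^2/2\}\big].
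$$

Then

$$
\sum_kE\big[\{Z_k\eta(Z_k)-\eta'(Z_k)\}\Gamma(M_k)\big]=O(m^{-1/4}).
$$

*Proof.* Let $\rho$ be smooth, compactly supported, and equal to one on a neighbourhood of the support of $\eta$. Define

$$
W(y,z)=\chi(y)\rho(z)\exp\{\lambda_m^2(y-z)^2/2\}.
$$

This function and its first two derivatives are bounded uniformly in $m$. Fix $k$ and drop it from the notation, so that in this proof $Z$ stands for $Z_k$. Replacing $M$ by $E^*\{RW(Z^*,Z)\}$ does not change the sum in the lemma, and we do so. Put

$$
M^{(i)}=E^*\{RW(Z^*,Z-a_i)\mid\xi_i=0\}.
$$

Neither $M^{(i)}$ nor $Z-a_i$ depends on $D_i$, and $Ea_i=0$. Hence

$$
E\{Z\eta(Z)\Gamma(M)\}=E\sum_ia_i\big\{\eta(Z)\Gamma(M)-\eta(Z-a_i)\Gamma(M^{(i)})\big\}. \tag{10}
$$

Both $|M|$ and $|M^{(i)}|$ are at most $Cs$. So there is $\epsilon>0$ such that $\Gamma(M)$ and all the $\Gamma(M^{(i)})$ vanish when $s<\epsilon$.

Evaluate $W$ and $W_z=\partial W/\partial z$ at $(Z^*,Z)$, and set

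$$
M'=E^*(RW_z),\qquad \Delta_i=E^*(RW\zeta_i),\qquad \Delta_i'=E^*(RW_z\zeta_i).
$$

The inequality in (7) gives $\sum_i(|\Delta_i|^2+|\Delta_i'|^2)\le C$. The identity in (7) and an expansion of $W$ in $z$ give

$$
M-M^{(i)}=\Delta_i+a_iM'-a_i\Delta_i'+O(a_i^2),\qquad |M-M^{(i)}|\le|\Delta_i|+C|a_i| .
$$

Now expand $\eta(z)\Gamma(\cdot)$ about $(Z,M)$, with a second-order remainder. The sum over $i$ in (10) equals

$$
|a|^2\eta'(Z)\Gamma(M)+\eta(Z)\nabla\Gamma(M)^T\Big(\sum_ia_i\Delta_i+|a|^2M'\Big)+O\Big\{\sum_i|a_i|\big(a_i^2+|\Delta_i|^2+|\Delta_i'|^2\big)\Big\}.
$$

When $\eta(Z)\ne0$, we have $W_z=-\lambda_m^2(Z^*-Z)W=-VW$. Therefore

$$
\sum_ia_i\Delta_i=E^*(RWV)=-M',
$$

and the middle term is $O(\big||a|^2-1\big|)$. Thus the sum over $i$ in (10) differs from $\eta'(Z)\Gamma(M)$ by at most

$$
C\,1\{s\ge\epsilon\}\Big(\big||a|^2-1\big|+m^{-1/2}\,\overline{G^3}+\max_i|a_i|\Big).
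$$

At most $r/\epsilon$ candidates contribute. Summing over $k$ and using (8) proves the lemma. □

**Proof of Theorem 1.**

*Step 1: a limit measure.* Let $\mu_k(\cdot)=P^*(R_k=1,V_k\in\cdot)$, a measure of total mass $s_k$. The event $\mathcal E=\{\overline{G^2}\le EG^2+1\}$ has probability tending to one. By Condition 1 there is $C_1$ such that, on $\mathcal E$, every $\mu_k$ belongs to

$$
\mathcal M=\Big\{\mu\ge0:\ \int e^{hv}\mu(dv)\le e^{C_1h^2}\text{ for all }h\in\mathbb R\Big\}.
$$

This set is tight and weakly closed, and hence compact. Define

$$
L_\mu(h)=e^{-\lambda^2h^2/2}\int e^{hv}\mu(dv).
$$

The map $\mu\mapsto L_\mu$ is continuous from $\mathcal M$ to $C(\mathbb R)$, by uniform integrability and the convexity of the integral in $h$.

Consider the measure on $\mathbb R\times\mathcal M$ that assigns to a set $O$ the mass $\sum_kE[1_{\mathcal E}s_k^2\,1\{(Z_k,\mu_k)\in O\}]$. These measures have mass at most $r$ and are tight by (8). Pass to a weakly convergent subsequence, restrict the limit to $\{\mu\ne0\}$, and divide it by $\mu(\mathbb R)^2$. We obtain a measure $\nu$ such that

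$$
\sum_kE\{1_{\mathcal E}\Psi(Z_k,\mu_k)\}\to\int\Psi\,d\nu \tag{11}
$$

for every bounded continuous $\Psi$ that vanishes when $\mu(\mathbb R)$ is below some positive level. Taking $\Psi=\{\mu(\mathbb R)-\epsilon\}_+$ and letting $\epsilon\downarrow0$ gives $\int\mu(\mathbb R)\,d\nu\le r$.

*Step 2: Gaussian form.* Let $\chi\ge0$ be continuous with compact support. Then $\int\chi\,d\mu_k\le E^*\chi(V_k)$. Apply (9) and (11) with

$$
\Psi=\{\mu(\mathbb R)-\epsilon\}_+\Big\{\int\chi\,d\mu-E\chi(\lambda Z')\Big\}_+ .
$$

This gives $\int\Psi\,d\nu=0$. Using a countable determining family of functions $\chi$ and letting $\epsilon\downarrow0$, we find that $\mu\le N(0,\lambda^2)$ for $\nu$-almost every $(t,\mu)$.

For such a pair there is a unique $f\in\mathcal F$ for which $\mu$ has density $f(t+v/\lambda^2)$ with respect to $N(0,\lambda^2)$. The map $(t,f)\mapsto(t,\mu)$ is continuous and injective, and $\mathcal F\cup\{0\}$ is compact and metrizable. We may therefore regard $\nu$ as a Borel measure on $\mathbb R\times\mathcal F$. Direct calculation gives

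$$
L_\mu(h)=S_f(t+h),\qquad
\int\chi(t+v/\lambda^2)\,e^{v^2/(2\lambda^2)}\mu(dv)=\lambda\phi(0)\int\chi(y)f(y)\,dy . \tag{12}
$$

In particular $\mu(\mathbb R)=S_f(t)$. This is continuous and positive, so $\nu$ is finite on compact subsets of $\mathbb R\times\mathcal F$.

*Step 3: independence.* The left side of the second identity in (12), evaluated at $(Z_k,\mu_k)$ with $\lambda_m$ in place of $\lambda$, is $M_k$. Replacing $\lambda_m$ by $\lambda$ changes it by $o(1)$, uniformly for $t$ in a compact set and $\mu\in\mathcal M$. Inserting $1_{\mathcal E}$ into the sum in Lemma 4 also changes it by $o(1)$, because that sum has a bounded number of bounded nonzero terms. Lemma 4 and (11) therefore give

$$
\int\{t\eta(t)-\eta'(t)\}\,\Upsilon(f)\,\nu(dt,df)=0, \tag{13}
$$

where $\Upsilon(f)=\Gamma\{\lambda\phi(0)\int\chi f\}$. Crucially, $\Upsilon$ does not depend on $t$.

Take $\eta=\beta/\phi$ with $\beta$ smooth and compactly supported, so that $t\eta-\eta'=-\beta'/\phi$. Then (13) says that the locally finite measure $\phi(t)^{-1}\int_{\mathcal F}\Upsilon(f)\,\nu(dt,df)$ has zero distributional derivative. It is thus a multiple of Lebesgue measure. Put $\Lambda(\cdot)=\nu([0,1]\times\cdot)/P(0\le Z\le1)$. For every bounded Borel set $O$ we get

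$$
\int\Upsilon(f)\,\nu(O,df)=P(Z\in O)\int\Upsilon\,d\Lambda .
$$

The functions $\Upsilon$ form an algebra of continuous, compactly supported functions on $\mathcal F$. This algebra separates points and vanishes nowhere. Fix a nonnegative member $\Upsilon_0$. The finite measures $\Upsilon_0\,\nu(O,\cdot)$ and $P(Z\in O)\Upsilon_0\Lambda$ agree on the algebra, so they are equal by the Stone–Weierstrass theorem. Varying $\Upsilon_0$ yields $\nu(dt,df)=\phi(t)\,dt\,\Lambda(df)$.

By (11) and (12), this proves (5) with $1_{\mathcal E}F(Z_k,L_{\mu_k})$ in place of $F(T_k,\hat S_k)$. The bound on $\Lambda$ follows from Step 1.

*Step 4: the estimated quantities.* Let $F$ vanish when $S(0)\le2\epsilon$. Since $E\sum_k(\hat s_k-s_k)^2\le r/B$, with probability tending to one only candidates in $\mathcal A_\epsilon$ contribute to either sum. Each sum always has at most $r/\epsilon$ nonzero terms.

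Fix $h$. Given the data, $B^{-1}\sum_lR_{kl}e^{h\hat V_{kl}}$ has variance $O(1/B)$, by Condition 1 and $|\hat a_k|=1$. On $\mathcal E$, its mean differs from $\int e^{hv}\mu_k(dv)$ by $O(|\hat a_k-a_k|)$. This follows from $|e^x-e^y|\le|x-y|(e^x+e^y)$ and the Cauchy–Schwarz inequality. The same argument and (9) show that $B^{-1}\sum_le^{h\hat V_{kl}}$ tends to $e^{\lambda^2h^2/2}$.

The set $\mathcal A_\epsilon$ depends only on the data and has bounded size. So Lemma 3 gives

$$
\max_{k\in\mathcal A_\epsilon}\big\{|T_k-Z_k|+|\hat S_k(h)-L_{\mu_k}(h)|\big\}\to0\quad\text{in probability}.
$$

The averages and integrals just compared are nonnegative, convex in $h$, and bounded in probability at each $h$. Their Lipschitz constants on compact intervals are therefore bounded in probability, and the convergence is locally uniform in $h$.

Finally, by (8), the pairs $(Z_k,L_{\mu_k})$ with $k\in\mathcal A_\epsilon$ lie in a fixed compact set with probability arbitrarily close to one. The continuity and boundedness of $F$ now give (5). □

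After multiplication by a continuous cutoff in $S(0)$, statement (5) is weak convergence of finite measures. We use the portmanteau theorem in this form below. Since the initial subsequence is arbitrary, it suffices to prove Theorems 2 and 3 along a subsequence satisfying (5).

**Proof of Theorem 2.** Extend $\omega$ to $\mathbb R$ by constants. Let

$$
F(t,S)=\omega\{S(0)\}\big[1\{\Pi(t,S)\notin[\alpha/2,1-\alpha/2]\}-\alpha\big],
$$

with $F=0$ where $\omega\{S(0)\}=0$. We must show that $\sum_kEF(T_k,\hat S_k)\to0$.

Fix $f$ with $E\omega\{S_f(Z)\}>0$. Then $t\mapsto\Pi\{t,S_f(t+\cdot)\}$ is the distribution function of the density proportional to $\omega\{S_f(t)\}\phi(t)$. Under that density the pivot is uniform. Hence $EF\{Z,S_f(Z+\cdot)\}=0$, and this is trivially true for the remaining $f$.

It remains to check that $F$ is continuous almost everywhere under the limit. For a soft cutoff, $F$ is continuous where $\omega\{S(0)\}=0$. Elsewhere $\Pi$ is continuous by dominated convergence, and by uniformity the set where it equals $\alpha/2$ or $1-\alpha/2$ is null.

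For a hard cutoff, the same argument applies at every pair for which $S(0)\ne s_0$ and $\{h:S(h)=s_0\}$ is Lebesgue null. Each $S_f$ is real analytic, so both properties hold for almost every $Z$ unless $S_f\equiv s_0$. By (6) and the portmanteau inequality for open sets, $\Lambda\{f:S_f\equiv s_0\}=0$.

For a subfamily, apply the result to the rule that discards all candidates outside it. For the last assertion, at most one frequency can exceed $1/2$ when $r=1$. The two sums are then probabilities, and we divide by the second. □

**Proof of Theorem 3.** We first check definition (4). With $u=\Phi^{-1}(s)$,

$$
\frac{J(c,s)}{\Phi(-c)}=\int_{-c}^\infty\Phi(u-\lambda|y|)\,\frac{\phi(c+y)}{\Phi(-c)}\,dy .
$$

For $y<0$ the last factor is $\{\phi(c)/\Phi(-c)\}e^{-cy-y^2/2}$, which increases strictly to infinity with $c$. On $y>0$ it is a probability density that decreases stochastically with $c$, and $\Phi(u-\lambda y)$ is nonincreasing in $y$. So the ratio increases continuously and strictly from a value at most one to infinity. Thus $c_\alpha(s)$ is well defined. Moreover, $|t|\ge c_\alpha(s)$ is equivalent to $\Phi(-|t|)\le\alpha J(|t|,s)$, which defines a closed subset of $\mathbb R\times(0,1]$.

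Regard $f$ as a test between $N(t,\lambda^{-2})$ and $N(x,\lambda^{-2})$. The Neyman–Pearson lemma gives

$$
S_f(x)\ge\Phi\big[\Phi^{-1}\{S_f(t)\}-\lambda|x-t|\big]\quad\text{for all }x,t. \tag{14}
$$

This is the inequality used for randomized smoothing by Cohen *et al.* (2019).

(a) Fix $f$. Let $t_0$ be the smallest $t\ge0$ with $t\ge c_\alpha\{S_f(t)\}$, if there is one. By (14),

$$
P[Z\ge c_\alpha\{S_f(Z)\}]\le\Phi(-t_0)\le\alpha J\{t_0,S_f(t_0)\}\le\alpha\int_0^\infty S_f(x)\phi(x)\,dx .
$$

If there is no such $t$, the probability is zero. Adding the corresponding bound on the negative half-line gives $P[|Z|\ge c_\alpha\{S_f(Z)\}]\le\alpha ES_f(Z)$. Integrate over $\Lambda$, and apply the portmanteau inequality to the closed set where $S(0)\in[s_0,1]$ and $|t|\ge c_\alpha\{S(0)\}$.

(b) Write $z=z_{\alpha/2}$ and fix $f$. Let $O=\{t\ge z:S_f(t)\ge\Phi(\lambda z)\}$, and suppose that $O$ is nonempty. Put $t_0=\min O$ and $p=P(Z\in O)\le\Phi(-t_0)$. By (14), $S_f>1/2$ on the disjoint union $(t_0-z,t_0)\cup O$, which lies in $(0,\infty)$. Hence

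$$
\frac{p}{P\{Z>0,\ S_f(Z)>1/2\}}\le\frac{p}{\Phi(z-t_0)-\Phi(-t_0)+p}\le\frac{\Phi(-t_0)}{\Phi(z-t_0)}\le\frac{\Phi(-z)}{\Phi(0)}=\alpha .
$$

The last inequality uses $t_0\ge z$ and the log-concavity of $\Phi$. Treating the negative half-line in the same way, we obtain

$$
P\{|Z|\ge z,\ S_f(Z)\ge\Phi(\lambda z)\}\le\alpha P\{S_f(Z)>1/2\}.
$$

By the portmanteau inequality for open sets,

$$
\int P\{S_f(Z)>1/2\}\,\Lambda(df)\le\liminf_m\sum_kP(\hat s_k>1/2)\le1 .
$$

The inequality for closed sets completes the proof. □

**Proof of Theorem 4.** Let $Y_i\sim N(0,I_K)$, with $K$ chosen below. Candidate $k$ estimates the mean at visit $k$, with $\ell_k=-(Y_{ik}-\theta)^2/2$ and $\Theta_k=[-1,1]$. The rule chooses the visit with the largest average over the distinct included subjects. That is, it maximizes $Z_k^*=Z_k+V_k/\lambda_m^2$.

For fixed $K$, Lemma 2 and the Cramér–Wold device show that the conditional law of $(V_1,\dots,V_K)$ tends in probability to $N(0,\lambda^2I_K)$. Convergence to a normal law is uniform over convex sets. Hence $T_k-Z_k\to0$ and $\hat s_k-\pi_k\to0$ in probability, where

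$$
\pi_k=P\big\{k=\arg\max_j(Z_j+Z_j'/\lambda)\,\big|\,Z_1,\dots,Z_K\big\}
$$

and all the $Z_j$ and $Z_j'$ are independent standard normal. With $c=c_\alpha(s)$ and $\hat k=\arg\max_kZ_k$, it suffices to show that $P(Z_{\hat k}>c-\delta,\ \pi_{\hat k}>s)>\alpha$.

Limits below are taken along any sequence with $\alpha s\to0$, $\alpha\le1/2$ and $s\le s_1$. Put

$$
u=\Phi^{-1}(s),\quad u_1=\Phi^{-1}(s_1),\quad y=c-u/\lambda,\quad \tau(x)=P(Z+Z'/\lambda>x)=\Phi(-\sqrt\kappa\,x).
$$

Since $\Phi(-c)=\alpha J(c,s)\le\alpha s/2$, we have $c\to\infty$. Also $y\ge c-u_1/\lambda\to\infty$. The definition of $J$ gives

$$
P(Z+Z'/\lambda>y,\ 0<Z<c)\le J(c,s)\le\tau(y).
$$

The upper bound implies $\Phi(-c)\le\tau(y)$, so $\sqrt\kappa\,y\le c$. Conditional on $Z+Z'/\lambda>y$, we have $Z=\kappa y+O_P(1)$. Both $\kappa y$ and $c-\kappa y\ge(\sqrt\kappa-\kappa)y$ tend to infinity. The two bounds on $J$ are therefore asymptotically equal, and

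$$
\Phi(-c)=\{1+o(1)\}\,\alpha\,\tau(y). \tag{15}
$$

Fix $\epsilon>0$ with $\sqrt\kappa(\delta+\epsilon)<\delta$, and let $c'=c-\delta$ and $y'=y-\delta-\epsilon$. Mills' ratio gives

$$
\frac{\Phi(-c')}{\Phi(-c)}=e^{\delta c+O(1)},\qquad
\frac{\tau(y')}{\tau(y)}=e^{\kappa y(\delta+\epsilon)+O(1)}\le e^{\sqrt\kappa\,c(\delta+\epsilon)+O(1)} .
$$

By (15), $\alpha\tau(y')/\Phi(-c')\to0$ and $\Phi(-c')/\alpha\to0$. Choose $K=\lceil2\alpha/\Phi(-c')\rceil$. Then $K\Phi(-c')=\{2+o(1)\}\alpha$ and $(K-1)\tau(y')\to0$.

Let $U_k=\sum_{j\ne k}\Phi\{\lambda(Z_j-y')\}$. This variable is independent of $Z_k$ and has mean $(K-1)\tau(y')$. Put $\beta=1-\Phi(u_1)/\Phi(u_1+\lambda\epsilon)>0$. Candidate $k$ wins if its perturbed value is the only one above $y'$. So if $Z_k>c'$ and $U_k<\beta$, then

$$
\pi_k\ge\Phi\{\lambda(Z_k-y')\}(1-U_k)>\Phi(u+\lambda\epsilon)(1-\beta)\ge s,
$$

where the last step uses $u\le u_1$ and the log-concavity of $\Phi$. By Markov's inequality,

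$$
\begin{aligned}
P(Z_{\hat k}>c',\ \pi_{\hat k}>s)&\ge P(\max_kZ_k>c')-\sum_kP(Z_k>c',\ U_k\ge\beta)\\
&\ge1-e^{-2\alpha}-K\Phi(-c')(K-1)\tau(y')/\beta .
\end{aligned}
$$

The last term is $o(\alpha)$. For $\alpha\le1/2$, concavity gives $1-e^{-2\alpha}\ge2(1-e^{-1})\alpha>1.26\,\alpha$. So the probability eventually exceeds $\alpha$. □

**Proof of Proposition 1.** Let $Y_i\sim N(0,I_{Kd})$, and divide the visits into $K$ blocks of size $d=\lceil(\log K)^{3/4}\rceil$. Candidate $k$ has identity covariance and allows a nonzero mean only on block $k$. Its target is the mean at the first visit of that block. The block mean is restricted to the unit ball, which has no effect with probability tending to one as $m\to\infty$.

Let $\mathbf Z_k\in\mathbb R^d$ be $\sqrt m$ times the sample mean of block $k$. AIC maximizes $|\mathbf Z_k|$. In a parametric bootstrap sample, the corresponding vectors are $\mathbf Z_{\hat k}+\mathbf Z_{\hat k}'$ for the selected block and $\mathbf Z_k'$ for the others. Here all the $\mathbf Z_k$ and $\mathbf Z_k'$ are independent $N(0,I_d)$. Their law does not depend on $m$, and we first let $K\to\infty$.

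Put $\varrho=E\max_k|\mathbf Z_k|$. It is at least the expected maximum of $K$ standard normal variables and at most $\sqrt d+\sqrt{2\log K}$, so it has order $\sqrt{\log K}$. The maximum is a 1-Lipschitz function of a standard Gaussian vector and has variance at most one. Therefore

$$
|\mathbf Z_{\hat k}+\mathbf Z_{\hat k}'|^2=\varrho^2+d+O_P(\varrho),\qquad \max_k|\mathbf Z_k'|^2=\varrho^2+O_P(\varrho).
$$

Since $d/\varrho\to\infty$, the selected block is chosen again with probability tending to one. Thus $E(\mathrm{BIS})\to0$.

The direction of $\mathbf Z_{\hat k}$ is uniform on the sphere and independent of its length. So its first coordinate, divided by $\varrho/\sqrt d$, converges in law to $N(0,1)$. Since $\varrho/\sqrt d\to\infty$, that coordinate tends to infinity in absolute value, in probability. Now fix $K$ large enough. As $m\to\infty$, $T_{\hat k}$ differs from that coordinate by $o_P(1)$, which proves the claim. □
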